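# Sharp Sample Complexity of Near-Deterministic Reinforcement Learning in High Dimensions with Kernel and Neural Network Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long, Han and E proved the same dimension-independent $n^{-1/4}$ bound for reinforcement learning with kernels and with two-layer neural networks, and asked whether their analysis extends to near-deterministic dynamics. We determine how far it can extend. The state lies on $\mathbb S^{d-1}$ and moves by an unknown drift plus Gaussian noise of length about $\eta$, an arbitrarily small constant. Norms and horizon are polynomial in $d$. For $\ln d\ll\ln(1/\epsilon)\le d^{o(1)}$, the logarithm of the minimax number of simulator calls needed for an $\epsilon$-optimal policy is asymptotic to $2\ln(1/\epsilon)\ln d/\ln(1+\eta^2)$ for the Laplacian, neural tangent and ReLU kernels. For their Barron space it is asymptotic to $\frac{\pi}{\eta}\sqrt{\frac d2\ln(1/\epsilon)}$. So no polynomial bound survives, yet the cost is far below exponential, and the two kinds of approximation separate. The lower bounds need only two actions.

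## 1 Introduction

In many control problems the next state is a function of the current state and action, up to a small disturbance. Dimension-independent guarantees for reinforcement learning (RL) with nonlinear function approximation require much more randomness. Long, Han and E [1] assume that the transition densities have bounded norm in a reproducing kernel Hilbert space (RKHS) or in the Barron space, and that the reachable distributions have bounded concentration coefficients. For both spaces they obtain error $\tilde O(H^3|\mathcal A|^{1/4}n^{-1/4})$ from $Hn$ samples. The fourth question in their conclusion asks about deterministic and near-deterministic Markov decision processes (MDPs).

This paper determines the sample complexity in the near-deterministic case. We keep the sphere, the finite action space, the three kernels and the bias-free Barron space of [1]. The norm bound is placed on the drift, since the densities degenerate as the noise vanishes. With $\ell=\ln(1/\epsilon)$, the minimax number $N$ of simulator calls behaves as follows.

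| Space | $\ln N$ for $\epsilon=1/\mathrm{poly}(d)$ | $\ln N$ for $\ln d\ll\ell\le d^{o(1)}$ |
|---|---|---|
| RKHS of the three kernels | $\Theta(\ln^2d)$ | $(1+o(1))\,2\ell\ln d/\ln(1+\eta^2)$ |
| Barron space of [1] | $\Theta(\sqrt{d\ln d})$ | $(1+o(1))\,\frac\pi\eta\sqrt{d\ell/2}$ |
| Barron space with biases | $\Omega(d/\ln^2d)$ | $\Omega(d/\ln^2d)$ |

The middle row is the main result. Its upper bound is out of reach of the two usual approaches. Uniform estimation in this space is exponentially hard [5], and the concentration coefficients can be $\exp(d^{1-o(1)})$ for every sampling distribution.

We use instead that the square of a two-layer network is a mixture of functions of two variables. Its Gaussian averages therefore extend analytically in the inverse variance, with bounds independent of $d$. Homogeneity turns a change of variance into a shift of the mean, which lets us transfer an $L^2$ estimate from the uniform distribution to every reachable one. For the lower bound, we construct a network for which this transfer is asymptotically sharp, together with noise-correcting dynamics that steer the agent to the region where that network is large.

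**Related Literature.** The closest work is that of Long and Han [2]; see also their survey [3]. They bound the complexity of RL in an RKHS by a modulus of continuity, with a quadratic gap in sample size between their upper and lower bounds. They also give a finite-action example that suffers from the curse of dimensionality. Chen, Long and Wu [4] develop the same modulus for supervised learning. Our proofs evaluate a modulus of this kind, and must avoid the quadratic gap to identify the constants.

Dong and Ma [5] prove the hardness of uniform recovery for bias-free networks, and use truncated spherical harmonic expansions for positive results. Hiding a spherical cap with one biased neuron is due to [6]. Networks of small width are treated in [7]. Kakade et al. [8] study RKHS drifts with Gaussian noise and bound the regret by an information gain. Hu and Simchi-Levi [9] find minimax regret exponents for Sobolev kernels under an assumption that bounds the occupancy densities. Kalavasis, Zadik and Zampetakis [10] prove transfer inequalities for polynomials without bounded density ratios, and ask about neural networks. To our knowledge, neither of the first two rows above was known, even up to constant factors.

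Several tools are borrowed: analytic continuation for bounding a modulus [11, 12], estimation by pairwise tests [13, 14], limited independence from sparse parities [15], and the restoration of noisy bits at every step [16].

**Notation.** Let $\mathcal S=\mathbb S^{d-1}$, with uniform distribution $\mu$, and let $\sigma(t)=\max\{t,0\}$. The $L^2(\nu)$ norm is $\|\cdot\|_{2,\nu}$. We write $Z$ for a standard normal variable, $G$ for a standard normal vector in $\mathbb R^d$, and $e_i$ for the coordinate vectors. Constants $c,C>0$ do not depend on $d$ or $\epsilon$. All statements are for sufficiently large $d$.

## 2 Background

### 2.1 Near-Deterministic Markov Decision Processes

Fix $\eta\in(0,1/2]$ and put $\rho=(1+\eta^2)^{-1/2}$. Let $\xi\sim N(0,\eta^2I/d)$. For $\|y\|\le1$, let $W_y$ be the law of $(y+\xi)/\|y+\xi\|$.

An MDP has horizon $H$, a finite action space $\mathcal A$, deterministic rewards $r_h(x,a)\in[0,1]$, and drifts $F_h(x,a)\in\mathbb R^d$. The initial state has law $\mu=W_0$, and
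$$\mathbb P_h(\cdot\mid x,a)=W_{F_h(x,a)}.$$
We write $S_h,A_h$ for the state and action at step $h$. A policy is $\epsilon$-optimal if its expected total reward $J$ is within $\epsilon$ of the maximum. Let $\mathcal X$ be one of the function spaces defined below.

**Assumption 1.** For all $h,x,a$ we have $\|F_h(x,a)\|\le1$. The function $r_h(\cdot,a)$ and every coordinate of $F_h(\cdot,a)$ have $\mathcal X$-norm at most $B$.

A query $(x,a,h)$ to the simulator returns $r_h(x,a)$ and $F_h(x,a)+\xi$, with fresh noise. This is the usual simulator if states are regarded as nonzero vectors on which rewards and drifts depend only through their direction.

Let $N_{\mathcal X}(\epsilon)$ be the least number of queries with which some algorithm returns an $\epsilon$-optimal policy with probability at least $3/4$, for every MDP satisfying Assumption 1. The algorithm may be adaptive and randomized. Throughout, $b\ge2$ is fixed and
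$$2\le|\mathcal A|\le d^b,\qquad d\le H\le d^b,\qquad d^2\le B\le d^b .$$

### 2.2 Kernels and Reproducing Kernel Hilbert Spaces

We consider kernels $k(x,x')=\sum_{j\ge0}a_jt^j$, where $t=x\cdot x'$, such that
$$a_j\ge0,\qquad \sum_ja_j\le1,\qquad a_j\ge c\,d^{-1}j^{-3}\ \text{ for } j=1 \text{ and all even } j\ge2. \tag{1}$$
The three kernels in Section 5 of [1] are
$$e^{-\sqrt2}e^{\sqrt2(1-\sqrt{1-t})},\qquad \frac t4+\frac{t\arcsin t}{2\pi},\qquad \frac1{2\pi d}\Big(1+\frac{\pi t}2+\int_0^t\arcsin u\,du\Big).$$
They satisfy (1), because the nonzero Taylor coefficients of $1-\sqrt{1-t}$ and $\arcsin t$ are positive and of order $j^{-3/2}$.

Let $\mathcal H_k$ be the RKHS of $k$. Its feature map is $(\sqrt{a_j}\,x^{\otimes j})_j$. Hence, for a tensor $A$ whose order $j$ is $1$ or a positive even number,
$$\|\langle A,x^{\otimes j}\rangle\|_{\mathcal H_k}\le C\sqrt d\,j^{3/2}\|A\|_{\mathrm F}. \tag{2}$$
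In particular, $1=\|x\|^2$ and $x_1x_2$ have norm $O(d)$.

### 2.3 Two-Layer Networks and the Barron Space

The Barron space $\mathcal B$ of [1] consists of the functions
$$f(x)=\int_{\mathcal S}\sigma(\omega\cdot x)\,d\nu(\omega),$$
where $\nu$ is a finite signed measure. The norm is the least total variation of such a measure. By weak-* compactness the minimum is attained and closed balls of $\mathcal B$ are compact in $C(\mathcal S)$.

The function $|v\cdot x|$ has norm at most $2\|v\|$. On the sphere,
$$1=\sqrt{\pi/2}\;\mathbb E|G\cdot x|,\qquad x_1x_2=\sqrt{\pi/2}\;\mathbb E\big[G_1G_2|G\cdot x|\big],$$
so these two functions have norm $O(\sqrt d)$.

## 3 Main Results

Define
$$\Lambda_{\mathcal H_k}(\ell)=\frac{2\ell\ln d}{\ln(1+\eta^2)},\qquad \Lambda_{\mathcal B}(\ell)=\frac\pi\eta\sqrt{\frac{d\ell}2}.$$

**Theorem 1.** *Let $\mathcal X=\mathcal B$, or $\mathcal X=\mathcal H_k$ with $k$ satisfying (1). Suppose that $\ell=\ln(1/\epsilon)\to\infty$ and $\ell=d^{o(1)}$ as $d\to\infty$. Then*
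$$(1-o(1))\,\Lambda_{\mathcal X}(\ell)\le\ln N_{\mathcal X}(\epsilon)\le(1+o(1))\,\Lambda_{\mathcal X}(\ell+C\ln d).$$

*Remark 1.* Taking $\epsilon=1/d$ shows that no algorithm has error $\mathrm{poly}(d,H,|\mathcal A|,B)\,n^{-c}$, for any fixed $c>0$. When $\ln d\ll\ell\le d^{o(1)}$, the rates that replace $n^{-1/4}$ are
$$\epsilon=n^{-(1+o(1))\frac{\ln(1+\eta^2)}{2\ln d}}\quad\text{for }\mathcal H_k,\qquad \epsilon=\exp\Big(-(1+o(1))\frac{2\eta^2\ln^2n}{\pi^2d}\Big)\quad\text{for }\mathcal B.$$

We first reduce both bounds to properties of $\mathcal X$, and then state these properties for each space.

### 3.1 A General Framework for Upper and Lower Bounds

Put
$$\|f\|_*=\sup_{\|y\|\le1}\|f\|_{2,W_y},\qquad \mathcal G=\{f:\|f\|_{\mathcal X}\le B,\ \|f\|_\infty\le1\},\qquad \epsilon_0=\frac{\eta\epsilon}{2H^2|\mathcal A|d}.$$
Consider i.i.d. data $x_i\sim\mu$, $Y_i=f(x_i)+\sqrt v\,Z_i$. Let $n_{\mathcal X}$ be the least sample size for which some estimator achieves $\|\hat f-f\|_*\le\epsilon_0$ with probability at least $1-e^{-d}$, for all $f\in\mathcal G$ and $v\in[0,1]$.

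**Algorithm 1.**

1. For each $(h,a)$, query the simulator at $n_{\mathcal X}$ independent uniform states.
2. Apply this estimator to the reward and to each coordinate of the drift.
3. Project the estimates pointwise onto $[0,1]$ and the unit ball, respectively.
4. Return an optimal policy of the estimated MDP.

For the lower bound we need a signal that the agent can reach but cannot easily detect.

**Definition.** A *hidden target* consists of:

- drifts $F_1,\dots,F_T$ with actions $\{0,1\}$ that satisfy Assumption 1, where $T\le H-2$;
- a random unit vector $w$ with finitely many values;
- a function $\varphi:[-1,1]\to[-1,1]$.

For each value of $w$, we require that $x\mapsto\varphi(w\cdot x)$ has $\mathcal X$-norm at most $B$, and that some fixed action sequence gives $\varphi(w\cdot S_{T+1})>6\epsilon$ with probability at least $1/2$. The *visibility* of the target is
$$\Delta=\sup_{x\in\mathcal S}\mathbb E_w\,\varphi(w\cdot x)^2 .$$

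**Theorem 2.** *We have $N_{\mathcal X}(\epsilon)\le H|\mathcal A|\,n_{\mathcal X}$. For every hidden target, $N_{\mathcal X}(\epsilon)\ge\eta^2/(2d\Delta)$.*

### 3.2 RKHS Setting

**Proposition 3.** *Under the hypotheses of Theorem 1:*

*(i) $\ln n_{\mathcal H_k}\le(1+o(1))\Lambda_{\mathcal H_k}(\ell+C\ln d)$;*

*(ii) $\mathcal H_k$ has a hidden target with $\ln(1/\Delta)\ge(1-o(1))\Lambda_{\mathcal H_k}(\ell)$.*

### 3.3 Barron Space Setting

**Proposition 4.** *Under the hypotheses of Theorem 1:*

*(i) $\ln n_{\mathcal B}\le(1+o(1))\Lambda_{\mathcal B}(\ell+C\ln d)$;*

*(ii) $\mathcal B$ has a hidden target with $\ln(1/\Delta)\ge(1-o(1))\Lambda_{\mathcal B}(\ell)$.*

Since $\ln d=o(\Lambda_{\mathcal X}(\ell))$, Theorem 2 and these propositions imply Theorem 1.

*Remark 2.* The dynamics in Proposition 4(ii) can reach each of $2^{\Omega(d/\ln^2d)}$ disjoint sets with probability at least $1/2$. By Cauchy–Schwarz, the concentration coefficient of [1] is then $\exp(\Omega(d/\ln^2d))$ for every choice of sampling distributions. Algorithm 1 nevertheless uses only $\exp(d^{1/2+o(1)})$ queries.

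## 4 Proofs of the Theorems and Propositions

We fix a sufficiently small $\gamma\in(0,1/10]$, on which constants may depend. The leading coefficients that we obtain converge to the stated ones as $\gamma\to0$. Letting $\gamma\to0$ slowly then gives the propositions.

Let $\xi_h$ be the noise at step $h$ of a trajectory, and put $\delta_d=3\sqrt{\ln d/d}$. Gaussian and chi-square tail bounds show that, with probability $1-o(1)$,
$$\max_i|\xi_{h,i}|\le\delta_d,\qquad \big|\|\xi_h\|^2-\eta^2\big|\le\delta_d\qquad\text{for all }h\le d. \tag{3}$$
For a fixed unit vector $w$, we have $w\cdot(w+\xi_T)\to1$ and $\|w+\xi_T\|\to1/\rho$ in probability. Normalizing two vectors $z,z'$ leaves them at distance at most $2\|z-z'\|/\|z\|$. So, with probability $1-o(1)$,
$$|w\cdot S_{T+1}-\rho|\le2\|F_T(S_T,A_T)-w\|+o(1). \tag{4}$$

### 4.1 Proof of Theorem 2

**Upper bound.** With probability at least $1-H|\mathcal A|(d+1)e^{-d}\ge3/4$, all estimates in Algorithm 1 have $\|\cdot\|_*$-error at most $\epsilon_0$. The projections do not increase $|r_h-\hat r_h|$ or $\|F_h-\hat F_h\|$.

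Under any policy, the law of $S_h$ is a mixture of the measures $W_y$. Pinsker's inequality gives $\mathrm{TV}(W_y,W_{y'})\le\sqrt d\|y-y'\|/(2\eta)$. Telescoping the estimated value functions along a true trajectory therefore gives, for every policy,
$$|J-\hat J|\le\sum_{h=1}^H\sum_{a\in\mathcal A}\mathbb E\Big[|r_h-\hat r_h|(S_h,a)+\frac{H\sqrt d}{2\eta}\|F_h-\hat F_h\|(S_h,a)\Big]\le H|\mathcal A|\epsilon_0\Big(1+\frac{Hd}{2\eta}\Big)\le\frac\epsilon2 .$$
Hence the output is $\epsilon$-optimal.

**Lower bound.** For a sign $\varsigma$, define an MDP $\mathcal M_{w,\varsigma}$ by following $F_1,\dots,F_T$ with
$$F_{T+1}(x,a)=\frac{e_1+\varsigma(-1)^a\varphi(w\cdot x)e_2}{\sqrt2},\qquad r_{T+2}(x,a)=\frac12+x_1x_2 .$$
All other rewards and drifts vanish, and any further actions copy action $0$. Assumption 1 holds. Let $\mathcal M_0$ be the same MDP with $\varphi=0$.

For $|t|\le1$, put $y=(e_1+te_2)/\sqrt2$, $z=y+\xi$ and $\psi(t)=\mathbb E[z_1z_2/\|z\|^2]$. The function $\psi$ is odd. For $t>0$, the variable $V=\mathbb E[z_1z_2\mid |z_1|,\dots,|z_d|]$ is nonnegative, because the signs of $z_1,z_2$ are conditionally independent with nonnegative means. Moreover,
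$$\mathbb EV=\frac t2,\qquad \mathbb E[V\|z\|^2]=\frac t2\Big(\|y\|^2+\frac{d+4}d\eta^2\Big)\le\frac{3t}4 .$$
Cauchy–Schwarz gives $\psi(t)=\mathbb E[V/\|z\|^2]\ge t/3$.

In $\mathcal M_{w,\varsigma}$, play the action sequence associated with $w$, and then choose $a$ so that $\varsigma(-1)^a\varphi(w\cdot x)\ge0$. This earns more than $1/2+\epsilon$. On the other hand, the values of any one policy in $\mathcal M_{w,+}$ and $\mathcal M_{w,-}$ sum to $1$. No policy is therefore $\epsilon$-optimal in both.

Consider an algorithm making $n$ queries, at states $x_1,\dots,x_n$. Let $P_0$ and $P_{w,\varsigma}$ be the laws of its transcript. The chain rule gives
$$\mathrm{KL}(P_0\|P_{w,\varsigma})\le\frac d{4\eta^2}\,\mathbb E_0\sum_{i=1}^n\varphi(w\cdot x_i)^2 .$$
Average over $w$ and a uniform sign $\varsigma$. By the Pinsker and Jensen inequalities, the average success probability is at most $1/2+\sqrt{nd\Delta/(8\eta^2)}$. It reaches $3/4$ only if $n\ge\eta^2/(2d\Delta)$. ∎

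### 4.2 Proof of Proposition 3

**Part (i).** We use standard facts about spherical harmonics [17]. Write $k=\sum_jc_jP_j(x\cdot x')$, where $c_j\ge0$, $\sum_jc_j\le1$, and the Legendre polynomials are
$$P_j(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,U\big)^j .$$
Here $U$ is a coordinate of a uniform point on $\mathbb S^{d-2}$. Split $f=f_{\le K}+f_{>K}$ by harmonic degree. Then $f_{>K}$ has norm at most $B$ in the RKHS of $k_{>K}=\sum_{j>K}c_jP_j$. Cauchy–Schwarz in the tensor square of this space gives
$$\|f_{>K}\|_{2,W_y}^2\le B^2\|k_{>K}\|_{2,W_y\otimes W_y}.$$

For independent $x,x'\sim W_y$, the product $x\cdot x'$ concentrates around $\|y\|^2/(\|y\|^2+\eta^2)\le\rho^2$. Thus $|x\cdot x'|\le\rho^2+\gamma$ except with probability $Ce^{-cd}$, uniformly in $y$. Also $\mathbb P(|U|>\gamma)\le Ce^{-cd}$, and the integrand defining $P_j$ has modulus at most $1$. It follows that
$$\|f_{>K}\|_*^2\le B^2\big[(\rho^2+2\gamma)^K+Ce^{-cd}\big]\le\frac{\epsilon_0^2}4\qquad\text{for}\quad K=\Big\lceil\frac{\ln(8B^2/\epsilon_0^2)}{-\ln(\rho^2+2\gamma)}\Big\rceil .$$

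Let $\Pi$ be the kernel of the $L^2(\mu)$ projection onto polynomials of degree at most $K$, and let $D\le(d+1)^K$ be its rank. Then $|\Pi|\le D$ and $\int\Pi(x,x')^2d\mu(x')=D$. The estimator
$$\hat f(x)=\frac1n\sum_iY_i\,\Pi(x,x_i)$$
has mean $f_{\le K}(x)$. Its summands have $j$-th absolute moment at most $2^jj!\,D^{j-1}$ for $j\ge2$. By Bernstein's inequality, its deviation at a fixed $x$ exceeds $\epsilon_0/4$ with probability at most $2e^{-cn\epsilon_0^2/D}$.

The derivative bound for trigonometric polynomials, applied on great circles, shows that a polynomial of degree at most $K$ has supremum norm at most twice its largest absolute value on a geodesic $1/(2K)$-net. There is such a net with at most $(CK)^d$ points. Thus $n=\lceil CD\epsilon_0^{-2}d\ln(CK)\rceil$ suffices, and $\ln n\le(1+o(1))K\ln d$. This proves (i).

**Part (ii).** Put $m=\lfloor d^{1/4}\rfloor$, $T=4m+2$ and $\beta=\sqrt{1-\eta^2}$. Let $P$ project onto the first $4m$ coordinates, and split $Px$ into blocks $x^{(1)},\dots,x^{(4)}\in\mathbb R^m$. Define the drifts as follows.

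- $F_1=\beta(4m)^{-1/2}(e_1+\dots+e_{4m})$.
- For $1\le i\le4m$, $F_{i+1}(x,a)$ is $Px$ with its $i$-th coordinate multiplied by $(-1)^a$.
- $F_T(x,a)=16\beta^{-6}(3\beta^2-2\|Px\|^2)\,x^{(1)}\otimes\cdots\otimes x^{(4)}\in\mathbb R^{m^4}\subseteq\mathbb R^d$.

With $v=\|Px\|^2/\beta^2\le4/3$, the AM–GM inequality gives $\|F_T\|\le v^2(3-2v)\le1$. By (2), all coordinates of all drifts have norm $O(d)$. So Assumption 1 holds.

On the event (3), a drift $y=Py$ produces a next state $S$ with
$$PS=\frac y{\sqrt{\|y\|^2+\eta^2}}+O(\sqrt m\,\delta_d).$$
The first term has the direction of $y$, and its length lies between $\|y\|$ and $\beta$. Each step therefore adds only $O(\sqrt m\,\delta_d)$ to the errors in length and direction. The total error is $O(m^{3/2}\delta_d)=o(1)$.

Consequently, for every $u\in\{\pm1\}^{4m}$, some action sequence gives $PS_T=\beta u/\sqrt{4m}+o(1)$. As a function of $Px$, the map $F_T$ has a Lipschitz constant independent of $d$. The last drift is thus within $o(1)$ of the unit vector
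$$w=m^{-2}u^{(1)}\otimes\cdots\otimes u^{(4)} .$$

Take $u$ uniform and $\varphi(t)=t^j$, where $j$ is the largest even integer with $(\rho-\gamma)^j>6\epsilon$. By (2) and (4), this is a hidden target.

Bonami's inequality [18, Chapter 9] states that a polynomial $Q$ of degree at most $4$ in independent uniform signs satisfies $\|Q\|_p\le(p-1)^2\|Q\|_2$ for $p\ge2$. Since $\mathbb E(w\cdot x)^2\le m^{-4}$ and $j=d^{o(1)}$, it gives
$$\Delta\le(2j/m)^{4j}=d^{-(1-o(1))j}.$$
Finally, $j=(1+o(1))\ell/\ln(1/(\rho-\gamma))$, which proves (ii). ∎

### 4.3 Proof of Proposition 4(i)

The factor $\pi$ comes from an extremal problem in the half-plane.

**Lemma 1.** *Let $\Psi$ be analytic near $\{\operatorname{Re}s\ge0\}$, with $|\Psi|\le1$ on this half-plane. Suppose that $L>0$ and $|\Psi(s)|\le e^{s/2-L}$ for real $s\ge0$. If $R\ge4L/\pi$, then*
$$|\Psi(s)|\le\exp\Big(-\frac{4L^2}{\pi^2R}\Big)\qquad\text{for }0\le s\le R .$$

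*Proof.* Put $\lambda=4L/\pi$. On the strip $0<\operatorname{Re}\zeta<\pi/2$ we have $\operatorname{Re}\sin\zeta>0$ and $0\le\operatorname{Re}\tan(\zeta/2)\le1$. Hence
$$\Theta(\zeta)=\Psi\Big(\frac\lambda{\sin\zeta}\Big)\exp\Big(\frac\lambda2\Big(\zeta-\tan\frac\zeta2\Big)\Big)$$
is analytic and bounded there.

On the left edge the exponential has modulus $1$, so $|\Theta|\le1$ away from $\zeta=0$. At $\zeta=\pi/2+iv$, the argument of $\Psi$ is $s=\lambda/\cosh v$, and $\operatorname{Re}\tan(\zeta/2)=1/\cosh v$. Therefore $|\Theta|\le e^{s/2-L}e^{\lambda\pi/4-s/2}=1$ on the right edge. The maximum principle for bounded analytic functions permits finitely many exceptional boundary points, so $|\Theta|\le1$ throughout the strip.

For $\zeta\in[0,\pi/2]$ we have $\zeta-\tan(\zeta/2)\ge\frac12\sin\zeta$. Indeed, the difference vanishes at $0$ and has derivative $\cos\zeta\,\big((1+\cos\zeta)^{-1}-\frac12\big)\ge0$. Taking $\sin\zeta=\lambda/s$ gives $|\Psi(s)|\le e^{-\lambda^2/(4s)}$ for $s\ge\lambda$.

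For $s\le\lambda$, the hypothesis gives $|\Psi(s)|\le e^{\lambda/2-\pi\lambda/4}\le e^{-\lambda/4}$. When $s\le R$, both bounds are at most $e^{-\lambda^2/(4R)}$. ∎

**Lemma 2 (transfer inequality).** *Let $R=\lceil(\sqrt d/\eta+d^{1/4})^2\rceil$ and $0<L\le\pi R/4$. If $\|g\|_{\mathcal B}\le1$ and $\|g\|_{2,\mu}^2\le e^{-L}/(3d)$, then*
$$\|g\|_*^2\le5R^{5/2}\exp\Big(-\frac{4L^2}{\pi^2R}\Big)+3e^{-\sqrt d/2}.$$

*Proof.* Write $g(x)=\int\sigma(\omega\cdot x)\,d\nu(\omega)$ with $\nu$ of total variation at most $1$. This formula extends $g$ homogeneously to $\mathbb R^d$. Fix $y=\|y\|e$ with $\|y\|\le1$ and $\|e\|=1$. Let $G_\perp$ be a standard normal vector in $e^\perp$, and define
$$U(s)=\sum_\pm\mathbb E\,g(\pm e+s^{-1/2}G_\perp)^2\ge0,\qquad s>0 .$$

Expand $g^2$ as a double integral over $(\omega,\omega')$. Each integrand depends only on the projection of $G_\perp$ onto a two-dimensional plane in $e^\perp$. For $v$ in that plane,
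$$0\le\sum_\pm\sigma(\omega\cdot(\pm e+v))\,\sigma(\omega'\cdot(\pm e+v))\le2(1+\|v\|^2).$$
Passing to polar coordinates in each plane and integrating against $\nu\otimes\nu$ gives
$$\frac{U(s)}s=\int_0^\infty Q(r)e^{-sr^2/2}\,r\,dr,\qquad|Q(r)|\le2(1+r^2).$$
So $U(s)/s$ extends analytically to $\operatorname{Re}s>0$, with modulus at most $6$ when $\operatorname{Re}s\ge1$.

By homogeneity, $\sum_\pm\mathbb Eg(\pm te+G_\perp)^2=t^2U(t^2)$ for $t>0$, and $\mathbb Eg(G)^2=d\|g\|_{2,\mu}^2$. Conditioning on $G\cdot e$ yields
$$\int_0^\infty\sqrt s\,U(s)e^{-s/2}ds=2\sqrt{2\pi}\,d\,\|g\|_{2,\mu}^2\le2e^{-L}. \tag{5}$$
Set
$$\Psi(s)=\frac16\int_1^2\frac{U(s+u)}{s+u}\,du .$$
Then $|\Psi|\le1$ on the closed right half-plane. By (5), $0\le\Psi(s)\le\frac13\exp(1+s/2-L)\le e^{s/2-L}$ for $s\ge0$. Thus Lemma 1 applies.

The measure $W_y$ is the law of $X/\|X\|$, where $X=\sqrt d\,y/\eta+G$. Outside an event of probability $3e^{-\sqrt d/2}$, we have $(X\cdot e)^2\le R$ and $\|X\|\ge1$. Also $|g|\le1$ on $\mathcal S$, and the density of $X\cdot e$ is at most $1$. Therefore
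$$\|g\|_{2,W_y}^2\le3e^{-\sqrt d/2}+\frac12\int_0^R\sqrt s\,U(s)\,ds\le3e^{-\sqrt d/2}+2e^{-L}+3R^{3/2}\sum_{j=0}^{R-2}\Psi(j),$$
where (5) bounds the integral over $[0,1]$. Lemma 1 and the inequality $L\ge4L^2/(\pi^2R)$ finish the proof. ∎

An $L^2(\mu)$ rate of $n^{-1/4}$ inserted into Lemma 2 would lose a factor of $2$ in $\ln n$. We avoid this loss by testing between convex sets.

**A cover.** Every $f\in\mathcal G$ can be written as $B\,\mathbb E[\varsigma\,\sigma(\omega\cdot x)]$, with a random sign $\varsigma$ and unit vector $\omega$. By symmetrization and contraction, the average of $n_0$ independent copies has expected uniform error at most $4B/\sqrt{n_0}$. Rounding the weights to an $n_0^{-1/2}$-net adds at most $B/\sqrt{n_0}$.

Hence $\mathcal G$ is covered by $\mathcal N$ closed uniform balls of radius $\epsilon_0/8$, with $\ln\mathcal N\le(dB/\epsilon_0)^C$. We call their nonempty intersections with $\mathcal G$ *cells*. These are compact and convex.

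**The tests.** Put
$$L=\frac\pi2\sqrt{R\ln(160B^2R^{5/2}/\epsilon_0^2)},\qquad\delta^2=\frac{e^{-L}}{3d}.$$
For each pair of cells at $L^2(\mu)$-distance at least $\delta$, choose closest points $f_1,f_2$. Let $g=f_1-f_2$ and $\bar f=(f_1+f_2)/2$. The first cell wins if $\sum_ig(x_i)(Y_i-\bar f(x_i))$ is positive, and the second wins if it is negative.

Suppose that $f$ lies in the first cell. Convexity gives $\int g(f-\bar f)\,d\mu\ge\|g\|_{2,\mu}^2/2$. Let $\theta=1/40$ and $V=-\theta g(f-\bar f)+\theta^2g^2/2$. Since $|V|\le3\theta|g|\le1$, integrating out the Gaussian noise gives
$$\mathbb Ee^{-\theta g(x_i)(Y_i-\bar f(x_i))}\le\int(1+V+V^2)\,d\mu\le1-\Big(\frac\theta2-\frac{19\theta^2}2\Big)\|g\|_{2,\mu}^2\le e^{-\delta^2/160}.$$
The case of the second cell is symmetric. With $n=\lceil160\delta^{-2}(d+\ln\mathcal N)\rceil$, a fixed cell containing $f$ therefore wins all its tests with probability at least $1-e^{-d}$.

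**The estimator.** Return any element $\hat f$ of a cell that wins all its tests, or $0$ if there is none. On the above event, the chosen cell is at distance less than $\delta$ from the cell of $f$. Thus $\hat f-f$ is uniformly within $\epsilon_0/2$ of a function $g$ with $\|g\|_{\mathcal B}\le2B$ and $\|g\|_{2,\mu}<\delta$.

Since $\ell=d^{o(1)}$, Lemma 2 applies to $g/(2B)$ and gives $\|g\|_*\le\epsilon_0/2$. Hence $\|\hat f-f\|_*\le\epsilon_0$. Finally, $R=(1+o(1))d/\eta^2$, so
$$\ln n\le L+O(\ell+\ln d)\le(1+o(1))\Lambda_{\mathcal B}(\ell+C\ln d).\qquad∎$$

### 4.4 Proof of Proposition 4(ii)

We construct the function $\varphi$, then the vector $w$, and then the dynamics.

**Lemma 3.** *For $\tau\ge1$, let*
$$M(r)=\frac{\cos(\tau\operatorname{arsinh}r)}{1+r^2},\qquad\chi(s)=\mathbb EM(Z/\sqrt s),\qquad\varphi(t)=|t|\,\chi\Big(\frac{dt^2}{1-t^2}\Big),$$
*with $\varphi(0)=0$ and $\varphi(\pm1)=1$. Then:*

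*(a) $|\varphi|\le1$, and $x\mapsto\varphi(w\cdot x)$ has Barron norm at most $C\tau^2$ for every unit vector $w$;*

*(b) $\chi(s)^2\le\pi s\,e^{s/2-\pi\tau/2}$ for all $s>0$;*

*(c) if $s\to\infty$ and $\tau/s\to0$, then $\chi(s)=(1+o(1))\exp\big(-(1+o(1))\tau^2/(2s)\big)$.*

*Proof.* The bound $|\varphi|\le1$ follows from $|M|\le1$. Integration by parts gives $\frac12\int M''(r)|rt+c|\,dr=|t|M(-c/t)$ for $t\ne0$, and the integral vanishes for $t=0$. Let $G_\perp$ be a standard normal vector in $w^\perp$. For $x\in\mathcal S$, the variable $G_\perp\cdot x$ has variance $1-(w\cdot x)^2$. Hence
$$\varphi(w\cdot x)=\frac12\int_{\mathbb R}M''(r)\,\mathbb E\big|(rw+d^{-1/2}G_\perp)\cdot x\big|\,dr .$$
Since $|M''(r)|\le C\tau^2(1+r^2)^{-2}$, this proves (a).

Substituting $r=\sinh u$ in the Gaussian integral for $\chi$ gives
$$\chi(s)=\sqrt{\frac s{2\pi}}\int_{\mathbb R}\frac{\exp(i\tau u-\frac s2\sinh^2u)}{\cosh u}\,du .$$
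For $u=v+i\theta$ with $0\le\theta\le\pi/4$, we have $|\cosh u|\ge\cosh v\cos\theta$ and
$$2\sinh^2u=\cosh2v\cos2\theta+i\sinh2v\sin2\theta-1 .$$
The integrand decays uniformly in this strip, so the contour may be shifted to any such $\theta$. At $\theta=\pi/4$ the numerator has modulus $e^{s/4-\pi\tau/4}$. Since $\int dv/\cosh v=\pi$, we obtain (b).

For (c), choose $\theta$ with $\sin2\theta=2\tau/s$. The exponent becomes
$$\Big(\frac s2\sin^2\theta-\tau\theta\Big)-\frac s2\cos2\theta\,\sinh^2v-\frac{i\tau}2(\sinh2v-2v).$$
The first term is $-(1+o(1))\tau^2/(2s)$. Factor it out and substitute $v=z/\sqrt s$. The remaining integrand converges to $e^{-z^2/2}$ and is bounded by $2e^{-z^2/4}$. Dominated convergence proves (c). ∎

The vector $w$ must look isotropic from every query point. At the same time, each of its coordinates should depend on only a few stored bits. Put $m=\lfloor d/\ln^2d\rfloor$ and $q=\lfloor d^{3/4}\rfloor$.

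**Lemma 4.** *There are lists $I_1,\dots,I_d$, each of ten indices from $\{1,\dots,m\}$ with repetitions allowed, with the following property. For uniform $u\in\{0,1\}^m$, let $w_j=d^{-1/2}(-1)^{\sum_{i\in I_j}u_i}$. Then*
$$\mathbb P\big(d(w\cdot x)^2\ge y\big)\le4e^{-y/2}\qquad\text{for all }x\in\mathcal S,\ 0\le y\le q .$$

*Proof.* Choose all indices independently and uniformly. Counting pairings, the probability that every index occurs an even number of times in $t$ given lists is at most $(10t/m)^{5t}$. Since $\sum_{t=1}^qd^t(10q/m)^{5t}=o(1)$, there is a choice for which this happens for no nonempty set of at most $q$ lists. The coordinates of $\sqrt d\,w$ are then $q$-wise independent uniform signs.

For $2\le2j\le q$, comparison with Gaussian moments gives
$$\mathbb E\big(d(w\cdot x)^2\big)^j\le(2j-1)!!\le\sqrt2\,(2j/e)^j .$$
For $y\ge2$, apply Markov's inequality with $j=\lfloor y/2\rfloor$. For $y<2$ the claim is trivial. ∎

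Restoring a noisy bit requires a bounded gate, which we must build without bias terms.

**Lemma 5.** *There is a function $p:\mathbb R\to[0,1]$, depending only on $\gamma$, such that*
$$|p(t)-(j\bmod2)|\le\gamma/5\qquad\text{whenever }|t-j|\le1/4,\ j\in\{0,\dots,10\}.$$
*For every $v\in\mathbb R^d$, the function $x\mapsto p(v\cdot x)$ has Barron norm at most $C(\|v\|+\sqrt d)$.*

*Proof.* For $\kappa>0$, the function $g_\kappa(t)=\mathbb E|\kappa t+Z|-\kappa|t|$ is even, continuous and vanishes at infinity. On the sphere,
$$g_\kappa(v\cdot x)=\mathbb E|(\kappa v+G)\cdot x|-|\kappa v\cdot x|,$$
which has Barron norm at most $4\kappa\|v\|+2\sqrt d$.

These functions span a dense subspace of $C_0([0,\infty))$. To see this, suppose that a finite signed measure $\nu$ annihilates all of them. Differentiating twice in $\kappa$ gives $\int t^2e^{-\kappa^2t^2/2}d\nu(t)=0$ for all $\kappa>0$. By uniqueness of the Laplace transform, $\nu$ is supported at $0$. Since $g_\kappa(0)>0$, we get $\nu=0$.

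Take a compactly supported continuous function from $[0,\infty)$ to $[0,1]$ that equals $j\bmod2$ on the stated intervals. Approximate it uniformly within $\gamma/10$ by a finite combination $g$ of the $g_\kappa$. Then $p=(g+\gamma/10)/(1+\gamma/5)$ has the required properties. ∎

**The dynamics.** Let $\alpha=d^{-1/2}(\ln d)^{3/4}$, so that $m\alpha^2\to0$ and $\delta_d/\alpha\to0$. Put $T=m+1$ and
$$F_h(x,a)=\alpha\sum_{i<h}p\Big(\frac{\eta x_i}\alpha\Big)e_i+\alpha a\,e_h\qquad(h\le m), \tag{6}$$
$$F_T(x,a)=\frac1{\sqrt d}\sum_{j=1}^d\Big[1-2p\Big(\frac\eta\alpha\sum_{i\in I_j}x_i\Big)\Big]e_j .$$
Since $0\le p\le1$, these drifts lie in the unit ball at every state. By Lemma 5, their coordinates have Barron norm $O(\ln d)$. So Assumption 1 holds.

Play the actions $u_1,\dots,u_m$. On the event (3), we have $\|F_h+\xi_h\|=\eta+o(1)$ for all $h\le m$. Induction on $h$ gives
$$\Big|\frac{\eta S_{h+1,i}}\alpha-u_i\Big|\le\frac\gamma5+o(1)\qquad(i\le h\le m).$$
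The errors do not accumulate, because at each step $p$ reduces any error below $1/4$ to at most $\gamma/5$.

A sum of ten such errors is below $1/4$. Hence $\|F_T(S_T,A_T)-w\|\le2\gamma/5$, where $w$ is the vector of Lemma 4. By (4),
$$\mathbb P\big(|w\cdot S_{T+1}-\rho|\le\gamma\big)=1-o(1). \tag{7}$$

**The visibility.** Use the function $\varphi$ of Lemma 3, with
$$s_0=\frac{d(\rho-\gamma)^2}{1-(\rho-\gamma)^2},\qquad\tau^2=2(1-\gamma)\ell s_0,\qquad L=\frac{\pi\tau}2 .$$
Its Barron norm is at most $d^{1+o(1)}\le B$. For $|t-\rho|\le\gamma$, Lemma 3(c) gives $\varphi(t)\ge c\,e^{-(1-\gamma+o(1))\ell}>6\epsilon$. By (7), we have a hidden target.

Fix $x\in\mathcal S$ and let $Y=d(w\cdot x)^2$. Since $2L\le q$, Lemma 4 gives
$$\mathbb P(Y>2L)\le4e^{-L},\qquad\mathbb E\big[e^{Y/2};\,Y\le2L\big]\le1+4L .$$
When $Y\le2L$, the argument of $\chi$ is $Y/(1-Y/d)=Y+O(\ell)$. Lemma 3(b) now yields
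$$\Delta\le4e^{-L}+CL^2e^{-L+O(\ell)}=e^{-(1-o(1))L}.$$
As $\gamma\to0$, we have $s_0/d\to\eta^{-2}$, and hence $L/\Lambda_{\mathcal B}(\ell)\to1$. This proves Proposition 4(ii) and completes the proof of Theorem 1. ∎

## 5 Sample Complexity with Bias Terms

The proof of Lemma 2 uses homogeneity, and this cannot be avoided. Define $\mathcal B_+$ in the same way as $\mathcal B$, but with neurons $\sigma(\omega\cdot x+c)$, where $\|\omega\|=1$ and $|c|\le1$.

**Proposition 5.** *We have $\ln N_{\mathcal B_+}(1/20)\ge(1/8-o(1))\,d/\ln^2d$.*

*Proof.* Since $\|f\|_{\mathcal B_+}\le\|f\|_{\mathcal B}$, Theorem 2 and the preceding constructions apply to $\mathcal B_+$. Use the drifts (6) with $\gamma=1/20$, followed by
$$F_T(x,a)=\frac1{\sqrt m}\sum_{j\le m}\big[1-2p(\eta x_j/\alpha)\big]e_j .$$
The proof of (7) gives the same conclusion for $w=m^{-1/2}\sum_{j\le m}(-1)^{u_j}e_j$.

Following [6], take $\varphi(t)=\sigma(t-1/2)$. Since $\rho>0.89$, we have $\varphi(t)>6/20$ whenever $|t-\rho|\le1/20$. For uniform $u$, Hoeffding's inequality gives $\Delta\le e^{-m/8}$. Theorem 2 finishes the proof. ∎

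Bias terms change the Rademacher complexity bound used in [1] only by a constant factor. In near-deterministic problems, they raise the sample complexity from $\exp(d^{1/2+o(1)})$ to at least $\exp(d^{1-o(1)})$.

## 6 Conclusion and Discussion

The dimension-independent rate of [1] does not extend to near-deterministic dynamics, even with two actions and an adaptive simulator. Any fixed amount of isotropic noise nevertheless permits a subexponential guarantee. At inverse-polynomial accuracy the cost is quasi-polynomial for the three kernels and $\exp(\Theta(\sqrt{d\ln d}))$ for the bias-free Barron space. When $\ln d\ll\ln(1/\epsilon)\le d^{o(1)}$, uniform non-adaptive queries attain the optimal leading constant in the exponent. The lower bounds also hold for episodic interaction, and for a simulator that reveals only the normalized next state.

Several questions remain. We have kept $\eta$ fixed, so the passage to exactly deterministic dynamics is not described. Our upper bounds count samples, use the length of the simulator's output, and give no efficient planning method. Finally, Proposition 5 does not identify the leading term for networks with biases.
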